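\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dim}{\textup{Dim}}
\newcommand{\CE}{\textup{CE}}

\title{Finite-State Dimension and Exceptional Coefficients in the Davenport-Erd\H{o}s Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davenport and Erd\H{o}s produced normal numbers by concatenating the values of a polynomial. Clanin and Rayman recently showed that, for a suitable set $A\subseteq\N$ and a suitable real coefficient $c$, the concatenation $\CE_b(cA)$ of the integer parts of $cn$, $n\in A$, can have any finite-state dimension. We fix $A$ and ask how many coefficients can make this dimension small. If $A$ has lower zeta-dimension $\alpha\in(0,1)$ and $\alpha\le s<1$, we prove that the set of $c>0$ with $\dim_{FS}(\CE_b(cA))\le s$ has Hausdorff dimension at most $(s-\alpha)/(1-\alpha)$. For each $\alpha$, a single set $A$ attains this bound for every such $s$. We prove a corresponding bound for the leading coefficient of a polynomial of any degree, and it is sharp for $s$ in an explicit interval ending at 1. If the non-constant coefficients of $p$ are drawn independently from Frostman measures of exponent $\beta>0$, with the leading one positive, then almost surely $1-\dim_{FS}(\CE_b(p(A)))\le(1-\alpha)(1-\beta)$ in every degree. These results rest on an entropy bound for the digits of a product. It also shows that independent random reals with Frostman exponents $\alpha,\beta>0$ almost surely have a product of finite-state dimension at least $\min\{1,\alpha+\beta\}$.
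\end{abstract}

\section{Introduction}

The best known normal numbers are built by concatenation. Champernowne \cite{champ} used the positive integers, Besicovitch \cite{bes1} studied the squares, and Copeland and Erd\H{o}s \cite{ce} used any set with $x^{1-o(1)}$ elements below $x$. Davenport and Erd\H{o}s \cite{de} treated integer-valued polynomials, and Nakai and Shiokawa \cite{ns} allowed real coefficients and exponents.

Finite-state dimension \cite{dai} measures the information density of a sequence on a scale from 0 to 1, and it equals 1 exactly for normal sequences \cite{bhv}. Lutz's Normality/Dimension Thesis, as described in \cite{cr}, holds that theorems about normality should extend to the whole scale. Gu, Lutz and Moser \cite{glm} confirmed it for the Copeland-Erd\H{o}s theorem: the concatenation $\CE_b(A)$ has dimension at least the lower zeta-dimension $\alpha$ of $A$.

Clanin and Rayman \cite{cr} began the study of $\CE_b(p(A))$ for polynomials $p$. They showed that a polynomial of degree $d$ divides zeta-dimension by $d$, which with \cite{glm} gives the lower bound $\alpha/d$ when $n\mapsto[p(n)]$ is eventually injective. They also showed that rational linear polynomials preserve finite-state dimension, whereas $\CE_b(A)$ and $\CE_b(cA)$ can have any two dimensions if $A$ and the real number $c$ are chosen together. That construction stores information in the digits of $c$.

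There are thus two sources of information in $\CE_b(cA)$, the size of $A$ and the coefficient $c$, and we ask how they combine. In terms of exceptional sets: \emph{for a fixed set $A$, how large can the set of $c$ be for which $\CE_b(cA)$ has dimension at most $s$?} Erd\H{o}s and Taylor \cite{et} studied the analogous question for uniform distribution modulo one. A counting argument bounds the Hausdorff dimension of our set by $s$, but makes no use of the size of $A$. For $0<\alpha\le s<1$ we show that the largest possible Hausdorff dimension is exactly
\[\frac{s-\alpha}{1-\alpha}.\]
The reason is that a coefficient typical for a Frostman measure of exponent $\beta>0$ satisfies
\[\dim_{FS}(\CE_b(cA))\ge\alpha+\beta-\alpha\beta .\]
This has the form of Schnirelmann's inequality for the density of a sumset \cite{sch}, and a sumset is behind it. The digits of $cn$ are equidistributed at positions that are often the sum of a scale at which $A$ branches and a scale at which the measure branches. We prove the same inequality in every degree when the non-constant coefficients are independent and each has Frostman exponent $\beta$. For $d\ge2$ we also bound the set of exceptional leading coefficients. That bound is sharp for $s$ near 1, and we do not determine the exact answer for smaller $s$.

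Several related results should be mentioned. Dayan, Ganguly and Weiss \cite{dgw} proved normality for irrational dilates of typical points of self-similar measures such as the Cantor measure; see also Manai \cite{manai}. We assume nothing about $A$ except its size. A product of independent Frostman random variables is almost surely normal when the exponents sum to more than 1. This follows from Fourier decay \cite{bourgain,oss} and the criterion of \cite{del}. When the sum is below 1 that decay can fail, and our result on products supplies the dimension version. The quantity $(s-\alpha)/(1-\alpha)$ also appears as the threshold in Orponen's discretised $ABC$ sum-product theorem \cite{orponen}, which concerns covering numbers of sets $A+cB$. It does not apply directly here, since strings of low entropy are far from closed under addition.

The tools we combine have earlier sources. The decomposition by branching scales follows Bourgain \cite{bourgain}. The Fourier estimate is a form of Dolgopyat's method, as used by Dyatlov and Jin \cite{dj} for regular measures. The sumset argument joins a density inequality of the kind proved by Besicovitch \cite{bes2} to Green's removal lemma \cite{green}.

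Section 2 fixes notation. Section 3 bounds the entropy of the digits of a product, Section 4 applies this to polynomials with random coefficients, and Section 5 treats exceptional sets and sharpness.

\section{Preliminaries}

Fix a base $b\ge2$. Logarithms are to base $b$ unless another base is shown, $[x]$ is the integer part of $x$, and $e(x)=e^{2\pi ix}$. We write $\sigma_b(n)$ for the base $b$ expression of $n$, and $W_L(z)$ for the first $L$ digits of the fractional part of $z\in\R$. If $A=\{n_1<n_2<\cdots\}\subseteq\N$ and $f(n)\to\infty$, then
\[\CE_b(f(A))=\sigma_b([f(n_1)])\,\sigma_b([f(n_2)])\cdots,\]
where the finitely many terms with $f(n_i)<1$ are omitted.

\begin{definition}
Let $w$ be a string, $l\ge1$, and $P\subseteq\{0,\dots,|w|-l\}$. Then $H_l(w;P)$ is $1/l$ times the Shannon entropy of the block $w[t\dots t+l-1]$, for $t$ uniform in $P$. It is $0$ if $P$ is empty. When $P$ contains all positions we write $H_l(w)$.
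\end{definition}

\begin{definition}[\cite{bhv,ks}]
For an infinite sequence $S$,
\[\dim_{FS}(S)=\inf_l\liminf_{n\to\infty}H_l(S[0\dots n]),\qquad \Dim_{FS}(S)=\inf_l\limsup_{n\to\infty}H_l(S[0\dots n]).\]
The dimensions of a real number are those of the digits of its fractional part.
\end{definition}

Entropy is concave and nonnegative. So for disjoint sets of positions $P_i$, and for a factorization $w=w_1\cdots w_k$,
\begin{equation}\label{concave}
|w|H_l(w)\ge\sum_i|P_i|H_l(w;P_i),\qquad |w|H_l(w)\ge\sum_i\bigl(|w_i|H_l(w_i)-l\bigr).
\end{equation}
Entropy is also continuous, so inserting or deleting $o(|w|)$ symbols changes $H_l(w)$ by $o(1)$.

\begin{definition}
The lower zeta-dimension $\dim_\zeta(A)$ and the zeta-dimension $\Dim_\zeta(A)$ are the lower and upper limits of $\log|A\cap[1,x]|/\log x$ as $x\to\infty$. For $0<\beta\le1$, a bounded real random variable $Y$ is \emph{$\beta$-Frostman} if, for some $C$, we have $\Pr(Y\in I)\le C|I|^\beta$ for all intervals $I$.
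\end{definition}

By Frostman's lemma \cite[Chapter 8]{mattila}, a Borel set of Hausdorff dimension greater than $\beta$ has a compact subset carrying a $\beta$-Frostman random variable. We also need the following standard count.

\begin{proposition}\label{count}
For $n\ge2l$, at most $lb^{2l}(n+1)^{b^l}b^{sn}$ strings $w$ of length $n$ have $H_l(w)\le s$.
\end{proposition}
\begin{proof}
By concavity, one of the $l$ residue classes $P$ of positions modulo $l$ has $H_l(w;P)\le s$. The blocks at these positions are disjoint and cover all but fewer than $2l$ symbols. They have at most $(n+1)^{b^l}$ possible empirical distributions. A distribution of entropy at most $ls$ is realized by at most $b^{sn}$ sequences of blocks, since there are at most $n/l$ blocks.
\end{proof}

\section{Digits of Products}

Let $B\ge2$ be an integer. A \emph{cell of level $i$} is an interval $[aB^{-i},(a+1)B^{-i})$ with $a\in\Z$, and its \emph{children} are the $B$ cells of level $i+1$ inside it. For a measure $\mu$ and a set $F$ of positive measure, $\mu_F$ is the normalized restriction to $F$.

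\begin{definition}
A measure $\mu$ \emph{splits at level $i$} if $\mu(I')\le\mu(I)/4$ for every cell $I$ of level $i$ and every child $I'$ of $I$.
\end{definition}

We first cut an arbitrary measure into pieces which, at each level, either split or do not branch at all.

\begin{lemma}\label{pieces}
Let $\mu$ be a probability measure on $[-C,C]$, let $m\ge1$, and let $0<\tau<1$. Outside a set of measure at most $\tau$, the line can be partitioned into finitely many Borel sets $F$ with the following properties.
\begin{enumerate}
\item $\mu(F)\ge\tau8^{-m}$.
\item There is $S\subseteq\{0,\dots,m-1\}$ such that $\mu_F$ splits at every level in $S$, and for $0\le j\le m$ at most $(2C+2)B^{|S\cap[0,j)|}$ cells of level $j$ have positive $\mu_F$-measure.
\end{enumerate}
\end{lemma}
\begin{proof}
We restrict the measure in steps $i=m-1,\dots,0$. At step $i$, call a cell of level $i$ heavy if some child has more than a quarter of its current mass. If the cells that are not heavy carry at least half of the mass, keep only those and put $i$ in $S$. Otherwise keep only one heaviest child of each heavy cell.

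Each step keeps at least an eighth of the mass. The steps after step $i$ delete whole cells of level $i$, so they preserve what step $i$ achieved. This gives a set with property 2 and at least $8^{-m}$ of the initial mass. Repeat on the complement for as long as its measure exceeds $\tau$.
\end{proof}

The next lemma shows that cancellation occurs at a frequency $\xi$ when many pairs of splitting levels add up to about $\log_B|\xi|$.

\begin{lemma}\label{decay}\footnote{Proved in Appendix A.}
There are $K>0$ and $\theta<1$, depending only on $B$, with the following property. Let $\mu,\nu$ be compactly supported probability measures on $\R$ and let $\xi\in\R$. Call a level $j\ge0$ \emph{matched} if $\nu$ splits at $j$ and $\mu$ splits at some level $i$ with
\[B^{-4}\le|\xi|B^{-i-j}\le1/2.\]
If $M\in\N$ and at least $M^2$ levels are matched, then
\[\int\left|\int e(\xi xy)\,d\nu(y)\right|d\mu(x)\le K\theta^M.\]
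\end{lemma}

The third lemma counts the integers that are such sums in many ways.

\begin{lemma}\label{sumset}\footnote{Proved in Appendix B.}
Let $0<\beta<1$ and $\epsilon>0$. There are $\eta,\delta>0$ with the following property. Suppose that $\Delta\ge0$ and that $S,T\subseteq\{0,\dots,m-1\}$ satisfy
\begin{equation}\label{density}
|S\cap[0,j)|\ge(1-\beta)j-(\Delta+\eta)m,\qquad|T\cap[0,j)|\ge\beta j-\eta m
\end{equation}
for all integers $0\le j\le m$. Call an integer $u$ \emph{popular} if $u$ or $u-1$ has at least $\delta m$ representations $i+j$ with $i\in S$ and $j\in T$. Then for some integer $0\le g\le m$,
\[\beta g+|\{u\in[g,m):u\text{ is popular}\}|\ge(1-\Delta-\epsilon)m.\]
\end{lemma}

We can now prove the main estimate. If $Y$ has Frostman exponent $\beta$, the entropy missing from the digits of $XY$ is at most the logarithm of the Frostman constant of $X$ for the complementary exponent $1-\beta$.

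\begin{theorem}\label{product}
Let $0<\beta<1$, $C\ge1$, $l\ge1$ and $\epsilon>0$. Let $L\ge1$ be an integer and $\Delta\ge0$. Suppose that $X\in[1/C,C]$ and $Y\in[-C,C]$ are independent, and that
\[\Pr(X\in I)\le Cb^{\Delta L}|I|^{1-\beta},\qquad\Pr(Y\in I)\le C|I|^\beta\]
for all intervals $I$ with $b^{-L}\le|I|\le1$. Then for every Borel function $\rho:\R\to\R$,
\[\Pr\Bigl(H_l\bigl(W_L(XY+\rho(X))\bigr)<1-\Delta-\epsilon\Bigr)=O(L^{-2}).\]
The implied constant depends only on $b,\beta,C,l$ and $\epsilon$.
\end{theorem}
\begin{proof}
We may assume that $\Delta\le1$, that $\epsilon<1$ and that $L$ is large. It suffices to prove the statement with $4\epsilon$ in place of $\epsilon$. Put $Z=XY+\rho(X)$ and $w=W_L(Z)$.

\emph{Prefixes.} With probability $1-O(L^{-2})$,
\begin{equation}\label{prefix}
nH_l(W_n(Z))\ge\beta n-\epsilon L\qquad\text{for all }n\le L.
\end{equation}
Indeed, only $n>\epsilon L$ matters. By Proposition \ref{count}, at most $L^{O(1)}b^{\beta n-\epsilon L}$ strings of length $n$ violate the inequality. Given $X$, each of them equals $W_n(Z)$ only for $Y$ in $O(1)$ intervals of length $b^{-n}$, and so with probability $O(b^{-\beta n})$. Summing over these strings and over $n$ gives the claim.

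\emph{Parameters.} By the Erd\H{o}s-Tur\'an inequality \cite[Chapter 2]{kn} and continuity of entropy, there is an integer $h_0=h_0(b,l,\epsilon)$ with the following property. If points $z_1,\dots,z_n$ satisfy $|\sum_te(hz_t)|\le n/h_0$ for $1\le h\le h_0$, then the empirical distribution of the blocks $W_l(z_t)$ has entropy at least $(1-\epsilon)l$. Take $\eta,\delta$ from Lemma \ref{sumset}. Choose $k\ge l$ so that $B=b^k$ satisfies $B\ge6h_0$ and $\log_B8\le\eta/2$, and put $m=[L/k]$.

\emph{Pieces.} Apply Lemma \ref{pieces} with $\tau=L^{-2}$ to the laws of $X$ and $Y$. At a cost of probability $2L^{-2}$, we may assume that $X$ lies in some piece $F$ and $Y$ in some piece $F'$. Fix such a pair, with sets of levels $S$ and $T$. For $0\le j\le m$,
\[L^{-2}8^{-m}\le\Pr(X\in F)\le(2C+2)B^{|S\cap[0,j)|}\cdot Cb^{\Delta L}B^{-(1-\beta)j}.\]
Taking logarithms to base $B$ gives the first inequality in \eqref{density} for large $L$. The second follows in the same way. Take $g$ from Lemma \ref{sumset}, and let
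\[P=\{t\ge kg:\ [t/k]+3\text{ is popular and less than }m\}.\]
Every $t\in P$ is at most $L-l$, and
\begin{equation}\label{size}
\beta kg+|P|\ge(1-\Delta-\epsilon)km-3k.
\end{equation}

\emph{Equidistribution on $P$.} Condition on $X\in F$ and $Y\in F'$, which leaves $X$ and $Y$ independent. Suppose that $t\in P$ and $\frac12b^t\le|\xi|\le3h_0b^t$, and let $u=[t/k]+3$. Then $\frac12B^{u-3}\le|\xi|\le3h_0B^{u-2}$. Hence $B^{-4}\le|\xi|B^{-i-j}\le1/2$ whenever $i+j\in\{u-1,u\}$. Since $u$ is popular, at least $\delta m$ levels are matched, and Lemma \ref{decay} gives
\begin{equation}\label{small}
|\E\,e(\xi Z)|\le K\theta^{[\sqrt{\delta m}]}=O(L^{-2}).
\end{equation}

Let $P'$ be the part of $P$ in one residue class modulo 3, and let $1\le h\le h_0$. We have
\[\E\Bigl|\sum_{t\in P'}e(hb^tZ)\Bigr|^4=\sum_{t_1,\dots,t_4\in P'}\E\,e\bigl(h(b^{t_1}+b^{t_2}-b^{t_3}-b^{t_4})Z\bigr).\]
At most $2L^2$ terms have $\{t_1,t_2\}=\{t_3,t_4\}$ as multisets. In any other term, cancel equal powers of opposite sign and let $t$ be the largest remaining exponent. The coefficient of $b^t$ is $\pm1$ or $\pm2$, and the other powers contribute at most $3b^{t-3}\le\frac38b^t$. So \eqref{small} applies, and the fourth moment is $O(L^2)$.

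By Markov's inequality, with conditional probability $1-O(L^{-2})$ each of these $3h_0$ sums has modulus at most $\epsilon L/(3h_0)$. The block of $w$ at position $t$ is $W_l(b^tZ)$. So on this event either $|P|<\epsilon L$ or $H_l(w;P)\ge1-\epsilon$. In both cases
\begin{equation}\label{onP}
|P|H_l(w;P)\ge|P|-\epsilon L.
\end{equation}

\emph{Conclusion.} Averaging over the pairs of pieces, \eqref{prefix} and \eqref{onP} both hold with probability $1-O(L^{-2})$. Apply \eqref{concave} to $P$ and to the positions of the blocks lying within the first $kg$ digits. With \eqref{size}, this gives
\[LH_l(w)\ge(\beta kg-\epsilon L-l)+(|P|-\epsilon L)\ge(1-\Delta-4\epsilon)L\]
for large $L$.
\end{proof}

\begin{corollary}\label{reals}
If $X$ and $Y$ are independent, $X$ is $\alpha$-Frostman and $Y$ is $\beta$-Frostman, then almost surely $\dim_{FS}(XY)\ge\min\{1,\alpha+\beta\}$.
\end{corollary}
\begin{proof}
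By decreasing $\beta$ slightly and passing to a limit, we may assume $\beta<1$. Since $X\neq0$ almost surely, we may condition on $X\ge1/C$ or on $X\le-1/C$, changing the signs of both variables in the second case. Theorem \ref{product} then applies for every $L$ with $\Delta=\max\{0,1-\alpha-\beta\}$. The Borel-Cantelli lemma finishes the proof.
\end{proof}

\begin{remark}\label{liouville}
The value $\alpha+\beta$ cannot be increased, by an example like \cite[Example 1.13]{oss}. Let $L_1<L_2<\cdots$ grow rapidly, and let $K_\beta$ be the set of numbers in $(0,1)$ whose digits vanish in all the ranges $(\beta L_i,L_i]$. It has Hausdorff dimension $\beta$. If $\alpha+\beta<1$, $x\in K_\alpha$ and $y\in K_\beta$, then the digits of $xy$ vanish in the ranges $((\alpha+\beta)L_i,L_i-2]$. Hence $\dim_{FS}(xy)\le\alpha+\beta$.
\end{remark}

\section{Polynomials with Random Coefficients}

Theorem \ref{product} allows an arbitrary term $\rho(X)$. This lets each coefficient of a polynomial control its own range of digits, whatever the other coefficients are. The argument works equally for the real exponents of Nakai and Shiokawa, so we include them. Put
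\[\kappa(\alpha,\beta,\gamma)=\max\{(1-\alpha)(1-\beta),\ \gamma(1-\beta)-\alpha\}.\]

\begin{theorem}\label{main}
Let $0=d_0<d_1<\dots<d_r=d$ be real numbers, and let $\psi(x)=o(x^d)$ be a fixed real function. Let $c_1,\dots,c_r$ be independent, with $c_k$ being $\beta_k$-Frostman and $c_r>0$. Put
\[f(x)=\sum_{k=1}^rc_kx^{d_k}+\psi(x),\qquad\Lambda(\alpha)=1-\frac1d\sum_{k=1}^r\kappa(\alpha,\beta_k,d_k-d_{k-1}).\]
Let $A\subseteq\N$.
\begin{enumerate}
\item If $\dim_\zeta(A)=\alpha>0$, then almost surely $\dim_{FS}(\CE_b(f(A)))\ge\Lambda(\alpha)$.
\item If $\Dim_\zeta(A)=\alpha>0$, then almost surely $\Dim_{FS}(\CE_b(f(A)))\ge\Lambda(\alpha)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By continuity we may assume that every $\beta_k<1$. Fix $0<a<a'<\alpha$, $l\ge1$ and $\epsilon>0$, and write $\kappa_k=\kappa(a,\beta_k,d_k-d_{k-1})$.

\emph{Good integers.} For an integer $n$ with $N$ digits, put $N_k=[d_kN]$, $L_k=N_k-N_{k-1}$ and $u_k=W_{L_k}(f(n)b^{-N_k})$. Call $n$ \emph{good} if
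\[L_kH_l(u_k)\ge(1-\epsilon)L_k-\kappa_kN\qquad(1\le k\le r),\]
and \emph{bad} otherwise. For large $n$, the string $u_r\cdots u_1$ consists of the last $N_r$ digits of $[f(n)]$, padded with zeros if necessary. Since $f(n)\sim c_rn^d$, it differs from $\sigma_b([f(n)])$ by $O(1)$ initial symbols. So by \eqref{concave}, as $n\to\infty$ through good integers,
\begin{equation}\label{good}
H_l(\sigma_b([f(n)]))\ge\Lambda(a)-\epsilon-o(1).
\end{equation}

\emph{One batch.} Let $n$ be uniform in a set of $\lceil b^{aN}\rceil$ integers with $N$ digits, independently of the coefficients. We claim that $n$ is bad with probability $O(N^{-2})$, uniformly in the set.

Fix $k$ and condition on all coefficients other than $c_k$. Then $f(n)b^{-N_k}=XY+\rho(X)$, where $X=n^{d_k}b^{-N_k}$, $Y=c_k$, and $\rho$ is a fixed function. The values of $X$ lie in $[b^{-d_k},b]$ and are separated by at least a constant times $b^{-N}$. So for an interval $I$ of length $b^{-vN}$,
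\[\frac{\Pr(X\in I)}{|I|^{1-\beta_k}}=O\bigl(b^{\phi(v)N}\bigr),\qquad
\phi(v)=\begin{cases}(1-\beta_k)v,&0\le v\le1-a,\\ 1-a-\beta_kv,&1-a\le v\le1,\\ (1-\beta_k)v-a,&v\ge1.\end{cases}\]
The function $\phi$ increases, then decreases, then increases. Therefore $\phi(v)\le\kappa_k$ for $0\le v\le d_k-d_{k-1}$. As $L_k=(d_k-d_{k-1})N+O(1)$, Theorem \ref{product} applies with $L=L_k$ and $\Delta=\kappa_kN/L_k$. A union bound over $k$ proves the claim.

\emph{All batches.} Write $A=\{n_1<n_2<\cdots\}$, and let $N(i)$ be the number of digits of $n_i$. For each $N$, cut the $N$-digit elements of $A$ into consecutive batches of size $\lceil b^{aN}\rceil$, leaving an incomplete batch at the end if necessary. Let $R_i$ count the bad integers in those complete batches that are contained in $\{n_1,\dots,n_i\}$.

At most $\sqrt i$ positive integers have at most $\frac12\log i$ digits, so the claim gives $\E R_i=O(i/\log^2i)$. Thus $\sum_j2^{-j}R_{2^j}$ is almost surely finite. Since $R_i$ is nondecreasing, almost surely $R_i=o(i)$. Among $n_1,\dots,n_i$, at most $\sum_{N\le N(i)}\lceil b^{aN}\rceil=O(b^{aN(i)})$ lie outside these batches.

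Call $i$ \emph{full} if $i\ge b^{a'N(i)}$. In case 1 all large $i$ are full, and in case 2 infinitely many are. Let $i\to\infty$ through full indices. Almost surely all but $o(i)$ of $n_1,\dots,n_i$ are good. Each of the strings $w_j=\sigma_b([f(n_j)])$ with $j\le i$ has length $O(\log i)$, and all but $o(i)$ of them have length at least a constant times $\log i$. So the bad integers account for a vanishing fraction of $w_1\cdots w_i$. By \eqref{concave} and \eqref{good},
\[H_l(w_1\cdots w_i)\ge\Lambda(a)-\epsilon-o(1).\]
In case 1 we also have $|w_{i+1}|=O(\log i)$, so the same bound holds for prefixes that end inside $w_{i+1}$. Now intersect these events over all $l$ and over sequences $\epsilon\to0$ and $a\to\alpha$.
\end{proof}

When every non-constant coefficient is random, the bound does not deteriorate with the degree.

\begin{corollary}\label{schnirelmann}
Let $p(x)=c_dx^d+\dots+c_1x+c_0$, where $c_0$ is fixed, $c_1,\dots,c_d$ are independent, $c_k$ is $\beta_k$-Frostman, and $c_d>0$. Put $\beta=(\beta_1+\dots+\beta_d)/d$. If $\dim_\zeta(A)>0$, then almost surely
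\[1-\dim_{FS}(\CE_b(p(A)))\le(1-\dim_\zeta(A))(1-\beta).\]
The same statement holds with $\Dim_{FS}$ and $\Dim_\zeta$ in place of $\dim_{FS}$ and $\dim_\zeta$.
\end{corollary}
\begin{proof}
Take $d_k=k$ in Theorem \ref{main}, and note that $\kappa(\alpha,\beta_k,1)=(1-\alpha)(1-\beta_k)$.
\end{proof}

\section{Exceptional Coefficients}

Fix an integer $d\ge1$ and a real polynomial $q$ of degree less than $d$, possibly zero. Put $p_c(x)=cx^d+q(x)$, and define the Borel sets
\begin{align*}
E_s(A)&=\{c>0:\dim_{FS}(\CE_b(p_c(A)))\le s\},\\
E^*_s(A)&=\{c>0:\Dim_{FS}(\CE_b(p_c(A)))\le s\}.
\end{align*}
Clearly $E^*_s(A)\subseteq E_s(A)$. We give the empty set Hausdorff dimension 0.

\begin{proposition}\label{upper}
Let $0<\alpha<1$ and $\alpha/d\le s<1$. If $\dim_\zeta(A)=\alpha$, then
\[\dim_HE_s(A)\le\max\left\{1-\frac{d(1-s)}{1-\alpha},\ s-\frac\alpha d\right\}.\]
If $\Dim_\zeta(A)=\alpha$, then the same bound holds for $E_s^*(A)$.
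\end{proposition}
\begin{proof}
Otherwise Frostman's lemma gives a $\beta$-Frostman coefficient $c$ with values in the set in question, for some $\beta$ greater than the maximum. By Theorem \ref{main} with $r=1$ and $\psi=q$, the relevant finite-state dimension is almost surely at least
\[\min\left\{1-\frac{(1-\alpha)(1-\beta)}d,\ \beta+\frac\alpha d\right\}>s.\]
This is a contradiction.
\end{proof}

For the lower bound we take sets whose elements share long prefixes. For $0<\alpha<1$ let
\[A_\alpha=\{b^N+j:\ N\ge1,\ 0\le j<b^{\alpha N}\}.\]
Its counting function has order $x^\alpha$, so both of its zeta-dimensions equal $\alpha$.

\begin{proposition}\label{lower}
For $0<\alpha<1$ and $s<1$,
\[\dim_HE_s^*(A_\alpha)\ge1-\frac{d(1-s)}{1-\alpha}.\]
\end{proposition}
\begin{proof}
Call the right side $\beta$. It is less than 1, and we may assume it is positive. Choose a probability vector $\pi$ on the digits, with all entries positive and with entropy $\beta$. By Eggleston's theorem \cite{egg}, the numbers $c\in(0,1)$ with limiting digit frequencies $\pi$ form a set of Hausdorff dimension $\beta$. We show that each such $c$ lies in $E^*_s(A_\alpha)$.

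For $n=b^N+j\in A_\alpha$ we have $p_c(n)b^{-dN}=c+O(b^{-(1-\alpha)N})$. Since the digit frequencies of $c$ converge and are positive, every run of equal digits among its first $N$ digits has length $o(N)$. Hence the two numbers share their first $(1-\alpha)N-o(N)$ digits, uniformly in $j$. So $\sigma_b([p_c(n)])$ has length $dN+O(1)$, and it begins with a string $u$ of length $(1-\alpha)N-o(N)$ whose digit frequencies are $\pi+o(1)$.

Fix $l$, and let $Q$ be the average of $\pi^{\otimes l}$ and the uniform distribution on blocks of length $l$. Give a block $z$ the cost $\frac1l\log(1/Q(z))$. By Gibbs' inequality, $H_l$ of any string is at most the average cost of its blocks. Every block costs at most $1+1/l$, and the blocks inside $u$ cost at most $\beta+1/l+o(1)$ on average. An incomplete last term of $\CE_b(p_c(A_\alpha))$ has negligible relative length. So the upper limit of $H_l$ over all prefixes is at most
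\[\frac{(1-\alpha)\beta+d-(1-\alpha)}d+\frac1l=s+\frac1l.\]
Let $l\to\infty$.
\end{proof}

Together, the two propositions answer the question of the introduction.

\begin{theorem}\label{sharp}
Let $0<\alpha<1$ and
\[1-\frac{\alpha(1-\alpha)}{d(d-1+\alpha)}\le s<1.\]
Then
\[\max_{\dim_\zeta(A)=\alpha}\dim_HE_s(A)=\max_{\Dim_\zeta(A)=\alpha}\dim_HE_s^*(A)=1-\frac{d(1-s)}{1-\alpha},\]
and both maxima are attained by $A_\alpha$. For $d=1$ the range is $\alpha\le s<1$ and the value is $(s-\alpha)/(1-\alpha)$.
\end{theorem}
\begin{proof}
The lower endpoint for $s$ equals $\frac{d-1}{d-1+\alpha}+\frac\alpha d$, so $s\ge\alpha/d$. The condition on $s$ says exactly that the first term in Proposition \ref{upper} is at least the second. Proposition \ref{lower} gives equality for $A_\alpha$.
\end{proof}

\begin{remark}
For $d\ge2$ the formula does not extend to all $s>\alpha$. Let $q=0$, and let $A$ contain each $N$-digit integer that ends in at least $(1-\alpha)N$ zeros, so that $\dim_\zeta(A)=\alpha$. Take $c\in K_\beta$ as in Remark \ref{liouville}, with $\alpha+\beta<1$. Almost all elements of $A$ with at most $L_i/d$ digits have $L_i/d-o(L_i)$ digits. For these $n$, the expression of $[cn^d]$ ends in at least $(1-\alpha-\beta)L_i-o(L_i)$ zeros. Thus $K_\beta\subseteq E_{\alpha+\beta}(A)$, and $\dim_HE_s(A)\ge s-\alpha$ for $\alpha<s<1$. This exceeds $1-d(1-s)/(1-\alpha)$ when $s$ is close to $\alpha$.
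\end{remark}

\section{Future Work}

For $d\ge2$ and $s$ below the range of Theorem \ref{sharp}, the largest possible dimension of $E_s(A)$ is not determined here. The proof of Proposition \ref{upper} uses only the spacing of the powers $n^d$, so an improvement would presumably need their arithmetic. We also do not know the best bound in Corollary \ref{schnirelmann} for $d\ge2$, or what replaces it when the coefficients are dependent.

\begin{thebibliography}{99}
\bibitem{bes1} A. S. Besicovitch. The asymptotic distribution of the numerals in the decimal representation of the squares of the natural numbers. \emph{Math. Z.} 39 (1935), 146--156.
\bibitem{bes2} A. S. Besicovitch. On the density of the sum of two sequences of integers. \emph{J. London Math. Soc.} 10 (1935), 246--248.
\bibitem{bourgain} J. Bourgain. The discretized sum-product and projection theorems. \emph{J. Anal. Math.} 112 (2010), 193--236.
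\bibitem{bhv} C. Bourke, J. M. Hitchcock and N. V. Vinodchandran. Entropy rates and finite-state dimension. \emph{Theoret. Comput. Sci.} 349 (2005), 392--406.
\bibitem{champ} D. G. Champernowne. The construction of decimals normal in the scale of ten. \emph{J. London Math. Soc.} 8 (1933), 254--260.
\bibitem{cr} J. Clanin and M. Rayman. Finite-state dimension and the Davenport-Erd\H{o}s theorem. arXiv:2506.02332.
\bibitem{ce} A. H. Copeland and P. Erd\H{o}s. Note on normal numbers. \emph{Bull. Amer. Math. Soc.} 52 (1946), 857--860.
\bibitem{dai} J. J. Dai, J. I. Lathrop, J. H. Lutz and E. Mayordomo. Finite-state dimension. \emph{Theoret. Comput. Sci.} 310 (2004), 1--33.
\bibitem{de} H. Davenport and P. Erd\H{o}s. Note on normal decimals. \emph{Canad. J. Math.} 4 (1952), 58--63.
\bibitem{del} H. Davenport, P. Erd\H{o}s and W. J. LeVeque. On Weyl's criterion for uniform distribution. \emph{Michigan Math. J.} 10 (1963), 311--314.
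\bibitem{dgw} Y. Dayan, A. Ganguly and B. Weiss. Random walks on tori and normal numbers in self-similar sets. \emph{Amer. J. Math.} 146 (2024).
\bibitem{dj} S. Dyatlov and L. Jin. Dolgopyat's method and the fractal uncertainty principle. \emph{Anal. PDE} 11 (2018), 1457--1485.
\bibitem{egg} H. G. Eggleston. The fractional dimension of a set defined by decimal properties. \emph{Quart. J. Math.} 20 (1949), 31--36.
\bibitem{et} P. Erd\H{o}s and S. J. Taylor. On the set of points of convergence of a lacunary trigonometric series and the equidistribution properties of related sequences. \emph{Proc. London Math. Soc.} (3) 7 (1957), 598--615.
\bibitem{green} B. Green. A Szemer\'edi-type regularity lemma in abelian groups, with applications. \emph{Geom. Funct. Anal.} 15 (2005), 340--376.
\bibitem{glm} X. Gu, J. H. Lutz and P. Moser. Dimensions of Copeland-Erd\H{o}s sequences. \emph{FSTTCS 2005}, 250--260.
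\bibitem{ks} A. Kozachinskiy and A. Shen. Two characterizations of finite-state dimension. \emph{FCT 2019}, 80--94.
\bibitem{kn} L. Kuipers and H. Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.
\bibitem{manai} C. Manai. On normality preserving operations. arXiv:2609.24665.
\bibitem{mattila} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{ns} Y. Nakai and I. Shiokawa. A class of normal numbers. \emph{Japan. J. Math.} 16 (1990), 17--29; part II, \emph{London Math. Soc. Lecture Note Ser.} 154 (1990), 204--210.
\bibitem{orponen} T. Orponen. On the discretised $ABC$ sum-product problem. arXiv:2110.02779.
\bibitem{oss} T. Orponen, N. de Saxc\'e and P. Shmerkin. On the Fourier decay of multiplicative convolutions. arXiv:2309.03068.
\bibitem{sch} L. Schnirelmann. \"Uber additive Eigenschaften von Zahlen. \emph{Math. Ann.} 107 (1933), 649--690.
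\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{decay}}

\begin{proof}
We consider only cells of positive measure. For a cell $J$, put $F_J(x)=\int e(\xi xy)\,d\nu_J(y)$, and define $a_j\ge0$ by
\[a_j^2=\sum_{J\text{ of level }j}\nu(J)\,\|F_J\|_{L^2(\mu)}^2.\]
By Jensen's inequality, $a_j\le a_{j+1}\le1$, and the integral to be estimated is at most $a_0$.

Let $j$ be matched, with corresponding level $i$. Fix cells $I$ and $J$ of levels $i$ and $j$, and define $U:L^2(\nu_J)\to L^2(\mu_I)$ by
\[U\varphi(x)=\int e(\xi xy)\varphi(y)\,d\nu_J(y).\]
With $x,x'\sim\mu_I$ and $y,y'\sim\nu_J$ all independent,
\[\|U\|^4\le\operatorname{tr}\bigl((U^*U)^2\bigr)=\E\cos\bigl(2\pi\xi(x-x')(y-y')\bigr).\]
We always have $|\xi(x-x')(y-y')|\le1/2$. The points of $I$ at distance less than $B^{-i-1}$ from $x$ lie in at most three children of $I$. So $|x-x'|\ge B^{-i-1}$ with probability at least $1/4$, and similarly for $y,y'$. With probability at least $1/16$, therefore, $|\xi(x-x')(y-y')|\ge B^{-6}$. It follows that $\|U\|\le\theta_0$, where
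\[\theta_0^4=1-\tfrac1{16}\bigl(1-\cos(2\pi B^{-6})\bigr)<1.\]

For $y\in J$, let $J(y)$ be the cell of level $j+M$ containing $y$. If $x,x'\in I$, then $\xi(x-x')y$ varies by at most $|\xi|B^{-i-j-M}\le\frac12B^{-M}$ as $y$ ranges over such a cell. Hence
\[\bigl|F_{J(y)}(x)-e(\xi(x-x')y)F_{J(y)}(x')\bigr|\le\pi B^{-M}.\]
Put $\varphi_{x'}(y)=e(-\xi x'y)F_{J(y)}(x')$ and average over $y\sim\nu_J$. We obtain $|F_J(x)-U\varphi_{x'}(x)|\le\pi B^{-M}$, and so
\[\|F_J\|_{L^2(\mu_I)}\le\theta_0\left(\int|F_{J(y)}(x')|^2\,d\nu_J(y)\right)^{1/2}+\pi B^{-M}\]
for every $x'\in I$. Now let $x'\sim\mu$, let $I$ be its cell, and choose $J$ independently with probability $\nu(J)$. Taking $L^2$ norms of both sides gives
\[a_j\le\theta_0a_{j+M}+\pi B^{-M}.\]

Among $M^2$ matched levels we can choose $M$ whose mutual distances are at least $M$. Applying the last inequality at each of them, and monotonicity in between, gives
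\[a_0\le\theta_0^M+\frac{\pi B^{-M}}{1-\theta_0}.\]
The lemma follows with $\theta=\max\{\theta_0,1/B\}$.
\end{proof}

\section{Proof of Lemma \ref{sumset}}

All intervals in this appendix are intervals of integers. We use Green's removal lemma, applied in the group $\Z/2m\Z$.

\begin{lemma}[{\cite[Theorem 1.5]{green}}]\label{removal}
For every $\eta>0$ there is $\delta>0$ with the following property. If $S,T,Z\subseteq[0,m)$ and the equation $i+j=u$ has at most $\delta m^2$ solutions in $S\times T\times Z$, then all solutions can be destroyed by deleting at most $\eta m$ elements from each set.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{sumset}]
Choose $\eta>0$ with $7\sqrt\eta\le\epsilon$ and $2\sqrt\eta<\beta$, and take $\delta$ from Lemma \ref{removal}.

\emph{Removing unpopular sums.} Let $Z$ be the set of $u\in[0,m)$ with fewer than $\delta m$ representations. Lemma \ref{removal} gives $S'\subseteq S$ and $T'\subseteq T$, each missing at most $\eta m$ elements, such that $S'+T'$ contains at most $\eta m$ elements of $Z$. Hence all but at most $2\eta m$ elements of $(S'+T'+\{0,1\})\cap[0,m)$ are popular.

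\emph{Shifting $T'$.} Put $\gamma=\beta-\sqrt\eta$, and let $j_0\in[0,m]$ minimize $|T'\cap[0,j)|-\gamma j$. This function vanishes at $0$, and by \eqref{density} it is at least $\sqrt\eta\,j-2\eta m$. So $j_0\le2\sqrt\eta\,m<m$. Put $m'=m-j_0$ and $T_0=\{j-j_0:j\in T',\ j\ge j_0\}$. By minimality,
\begin{equation}\label{schnir}
|T_0\cap[0,n)|\ge\gamma n\qquad(0\le n\le m').
\end{equation}
In particular $0\in T_0$.

\emph{Counting the gaps.} Put
\[V=S'+T_0+\{0,1\},\qquad g=\min(S'\cup\{m'\}),\qquad G=[g,m')\setminus V.\]
Since $S'\subseteq V$, the sets $S'$ and $G$ are disjoint. Let $u=\max G+1$, or $u=g$ if $G$ is empty. We claim that
\begin{equation}\label{gaps}
|G|+|S'\cap[0,u)|\le(1-\gamma)(u-g).
\end{equation}
This is clear if $G$ is empty. Otherwise we cut $[g,u)$ into intervals $[x,y)$, starting from $x=g\in S'$. Given $x$, let $z$ be the least element of $G$ greater than $x$, and let $y$ be the least element of $S'\cup\{u\}$ greater than $z$. If $y<u$, the next interval starts at $y$. By construction $[x,z)$ contains no element of $G$, and $(z,y)$ contains no element of $S'$.

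Take $t\in T_0\cap[0,y-x)$. Then $t\ne z-x$, because $z\notin V$.
\begin{itemize}
\item If $t<z-x$, then $z-1-t$ lies in $[x,z)$. It is not in $S'$, again because $z\notin V$.
\item If $t>z-x$, then $x+t$ lies in $(z,y)$. It belongs to $V$, so it is not in $G$.
\end{itemize}
This assigns to each $t$ a different element of $[x,y)\setminus(S'\cup G)$. By \eqref{schnir} there are at least $\gamma(y-x)$ such elements. Summing over the intervals proves \eqref{gaps}.

\emph{Conclusion.} From \eqref{gaps} and \eqref{density},
\[(1-\gamma)g+|G|\le(1-\gamma)u-|S'\cap[0,u)|\le(\Delta+2\eta+\sqrt\eta)m.\]
Translation by $j_0$ maps $V\cap[g,m')$ into $(S'+T'+\{0,1\})\cap[g,m)$. So $[g,m)$ contains at least $m'-g-|G|-2\eta m$ popular integers. Adding $\beta g\ge\gamma g$ to this count gives at least
\[m-j_0-2\eta m-(1-\gamma)g-|G|\ge(1-\Delta-7\sqrt\eta)m\ge(1-\Delta-\epsilon)m.\qedhere\]
\end{proof}

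\end{document}
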